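# Path Dominance Beyond Alignment in History-Dependent Games with Weak Strategic Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collins, Xu, and Brown showed that asynchronous learning in a binary-action game with a dynamic environment stochastically dominates learning in a static reference game, provided the games are *aligned*. If the reference game has strategic substitutes, alignment requires the environment to offset the whole substitution effect. We prove the same dominance, for finite ordered action sets, under conditions that allow arbitrarily small environmental effects. Suppose that every action has positive probability in the reference game, and that the environment raises each upper-tail choice probability by an amount between $\underline h\ge0$ and $\bar h$. Dominance then holds if $\underline h$ is at least an explicit constant times the product of $\bar h$ and the strength of substitution. For $\bar h>0$ this forces substitution to be weak. The constant is exponential in the number of agents in general, and independent of that number when all interactions are weak. Examples show that a margin of this product order is necessary, and that the stepwise couplings used previously cannot prove the result. We give applications to cyber threat intelligence sharing and epidemics.

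## I. Introduction

Agents in social and engineered networks rarely face fixed incentives. Rewards, risks, and reputations change as a consequence of earlier play. A basic question is whether an environment that favors high actions actually produces higher play.

Collins, Xu, and Brown [1], building on [2], answered this question for *aligned* history-dependent games with binary actions. Their main theorem concerns local, monotone, asynchronous learning. It says that every increasing function of the path of play has at least as large an expectation as in a static reference game.

Alignment requires the incentive to play 1 at each profile to be at least the reference incentive at *every lower profile*. This is natural under strategic complements, but restrictive under free riding or congestion. Suppose that one agent's participation lowers another's choice probability by $\sigma$. A subsidy that raises all choice probabilities by $h$ then gives an aligned game only if $h\ge\sigma$. Yet a small subsidy seldom changes anyone's action, so its indirect harm should be of order $\sigma h$.

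This restriction is shared by the standard comparison method, which preserves order one transition at a time. That method goes back at least to Kamae, Krengel, and O'Brien [3], and order-preserving Markovian couplings have since been constructed for broad classes of particle systems [4], [5]. For static equilibria, Roy and Sabarwal [6] obtain monotone comparative statics under strategic substitutes when direct effects outweigh indirect ones. We seek a principle of that kind for whole random paths.

In this paper we replace the margin $\sigma$ by a margin of order $\sigma\bar h$, where $\bar h$ is the largest effect of the environment (Theorem 1). The environment may depend arbitrarily on the history, and actions may lie in any finite chain $\{0,\dots,m\}$. The new conditions require a positive lower bound on the reference choice probabilities, and weak substitution. One allows complementarities of any strength, with a constant exponential in the number of agents. The other requires all interactions to be weak and is uniform in the number of agents. Proposition 1 shows that the order $\sigma\bar h$ cannot be improved, and that uniformity fails without a restriction on the interactions.

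In our coupling, the history-dependent process follows its own rule only after averaging over a hidden set that covers its disagreements with the reference process. Several ingredients have precedents. Obtaining a prescribed law by averaging over a hidden state underlies intertwining [7], [8]. Conditional probability bounds are used to prove stochastic domination in [9], [10]. Disagreement sets appear in [11], and non-Markovian couplings of Glauber dynamics in [12]. Our contribution is a reweighting of upward and downward moves that keeps disagreements unlikely conditional on *every* history.

Section IV gives two applications: rewards for sharing threat intelligence when firms can free ride, and epidemic precautions with a small amount of risk compensation.

## II. Model

### A. Game Formulation

The agents are $N=\{1,\dots,n\}$. Each has action set $\{0,\dots,m\}$ with $m\ge1$, and $A=\{0,\dots,m\}^n$. A history of length $T$ is a sequence $\alpha=(\alpha^1,\dots,\alpha^T)\in\mathcal A_T=A^T$. Profiles and histories are ordered coordinatewise.

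A history-dependent game $g$ gives agent $i$ a utility function $U_i^\alpha:A\to\mathbb R$ after each history $\alpha$. A static reference game $\hat g$ has fixed utilities $\hat U_i$.

### B. Properties of Learning Rules

At each step one uniformly chosen agent revises its action. In $\hat g$, agent $i$ chooses $b$ with probability $p_i(b\mid a)$, which depends on the current profile only through $a_{-i}$. In $g$, it chooses $b$ with probability $q_i(b\mid\alpha)$. The transition law in $g$ is therefore
$$P^\alpha(a')=\frac1n\sum_{i\in N} q_i(a_i'\mid\alpha)\,\mathbf 1(a'_{-i}=\alpha^T_{-i}).$$
Let $P_\pi$ and $\hat P_\pi$ be the path laws in $g$ and $\hat g$ with common initial distribution $\pi$. Our hypotheses concern the upper tails
$$F_i(b\mid a)=\sum_{b'\ge b}p_i(b'\mid a),\qquad Q_i(b\mid\alpha)=\sum_{b'\ge b}q_i(b'\mid\alpha).$$

**Definition 1 (alignment).** The pair $(g,\hat g)$ is *aligned* if $Q_i(b\mid\alpha)\ge F_i(b\mid x)$ for all $i,b,\alpha$ and all $x\le\alpha^T$.

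For $m=1$, games aligned in the payoff sense of [1] satisfy this definition under every local and monotone rule [1, Lemma 4]. Under such a rule, raising the payoff of action 1 and lowering that of action 0 cannot lower the probability of action 1.

**Definition 2 (margins and floor).** Let $\underline h$ and $\bar h$ be the infimum and supremum of
$$Q_i(b\mid\alpha)-F_i(b\mid\alpha^T)$$
over all agents, all histories, and $1\le b\le m$. A number $\varepsilon>0$ is a *floor* if $p_i(b\mid a)\ge\varepsilon$ for all $i,b,a$. Necessarily $\varepsilon\le1/2$.

**Definition 3 (substitution and influence).** Put
$$\begin{aligned}
\sigma&=\max\{F_i(b\mid x)-F_i(b\mid y): i\in N,\ 1\le b\le m,\ x\le y\},\\
s_{ij}&=\max\{F_i(b\mid x)-F_i(b\mid y): 1\le b\le m,\ x\le y,\ x_{-j}=y_{-j}\},\\
w_{ij}&=\max\{d_{\rm TV}(p_i(\cdot\mid x),p_i(\cdot\mid y)):x_{-j}=y_{-j}\}.
\end{aligned}$$
For a nonnegative matrix, $\|\cdot\|$ denotes the largest of all its row and column sums.

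The $w_{ij}$ are Dobrushin's influence coefficients [13]. We have $0\le s_{ij}\le w_{ij}$, $w_{ii}=0$, and $0\le\sigma\le\|s\|$. The condition $\underline h\ge\sigma$ implies alignment.

### C. Example Learning Rules

Log-linear learning at temperature $\tau>0$ chooses each action with probability proportional to $\exp(\text{utility}/\tau)$, and so always has a floor. Best response generally has none.

For binary log-linear learning, let $D_i(a)=\hat U_i(1,a_{-i})-\hat U_i(0,a_{-i})$. Write the corresponding payoff difference in $g$ as $D_i(\alpha^T)+\xi_i(\alpha)$. Suppose that $0\le\underline\xi\le\xi_i(\alpha)\le\bar\xi$ and
$$|D_i(a)|,\ |D_i(\alpha^T)+\xi_i(\alpha)|\le\tau\ln\frac{1-\varepsilon}{\varepsilon}\quad\text{for all }i,a,\alpha.\tag{1}$$
Let $J_{ij}$ be the largest absolute change in $D_i$ when $j$ switches from 0 to 1. Let $J^-_{ij}$ be the largest decrease, or zero if there is none. On the range allowed by (1), the logistic function has slope between $\varepsilon(1-\varepsilon)$ and $1/4$. Hence $\varepsilon$ is a floor and
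$$\underline h\ge\frac{\varepsilon(1-\varepsilon)\underline\xi}{\tau},\qquad \bar h\le\frac{\bar\xi}{4\tau},\qquad w_{ij}\le\frac{J_{ij}}{4\tau},\qquad s_{ij}\le\frac{J^-_{ij}}{4\tau}.\tag{2}$$

## III. Main Contribution

We say that $g$ *dominates* $\hat g$ if
$$\mathbb E_{P_\pi}(Z)\ge\mathbb E_{\hat P_\pi}(Z)$$
for every $\pi$, every $T$, and every increasing $Z:\mathcal A_T\to\mathbb R$.

**Theorem 1.** *The game $g$ dominates $\hat g$ under any one of the following conditions.*

*(a) The pair is aligned.*

*(b) There is a floor $\varepsilon$, $\underline h\ge0$, and*
$$\underline h\ge\frac{16nm}{\varepsilon^{n+2}}\,\sigma\,\bar h.$$

*(c) There is a floor $\varepsilon$, $\underline h\ge0$, and*
$$\|w\|\le\frac{\varepsilon^2}{24m},\qquad \underline h\ge\frac{24m}{\varepsilon^2}\,\|s\|\,\bar h.$$

The proof is in Section V. Part (a) contains [1, Theorem 1] and is an instance of the classical comparison principle [3]. Parts (b) and (c) are the new results. For $\bar h>0$ they constrain the margins only through the ratio $\underline h/\bar h$.

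**Corollary 1.** *Suppose that $\hat g$ has floor $\varepsilon$, and that $\sigma\le\varepsilon^{n+2}/(16nm)$ or $\|w\|\le\varepsilon^2/(24m)$. Then every game with $\underline h=\bar h\ge0$ dominates $\hat g$.*

*Proof.* Apply (b), or apply (c) with $\|s\|\le\|w\|$. ∎

By comparison, a game with constant margin $h$ is aligned with $\hat g$ exactly when $h\ge\sigma$. For log-linear learning, part (c) gives a condition on payoffs.

**Corollary 2.** *Under binary log-linear learning satisfying (1), $g$ dominates $\hat g$ if*
$$\|J\|\le\frac{\varepsilon^2\tau}{6},\qquad \underline\xi\ge\frac{3\|J^-\|}{2\varepsilon^3(1-\varepsilon)\tau}\,\bar\xi.$$
*For $\varepsilon=1/3$ it suffices that $\|J\|\le\tau/54$ and $\underline\xi\ge61\|J^-\|\bar\xi/\tau$.*

*Proof.* Substitute (2) into (c). ∎

We next examine the limits of the theorem. A *monotone coupling* is a pair of processes $X\sim\hat P_\pi$ and $Y\sim P_\pi$ with $X^t\le Y^t$ for all $t$, almost surely. Call it *stepwise* if each process follows its own transition law conditional on the joint past of both. The coupling in [1] is stepwise.

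**Proposition 1.** *Let $0<\sigma_0\le1/4$. The following examples exist with $m=1$ and floor $1/4$.*

1. *For any $0\le\underline h\le\bar h\le1/4$ with $\bar h>0$, there is a two-agent pair with these margins and $\sigma=\|s\|=\|w\|=\sigma_0$ that has two properties. If $\underline h<\sigma\bar h$, dominance fails. If $\underline h<\sigma$, no stepwise monotone coupling starts from $(0,0)$.*
2. *For any $0<h\le\sigma_0/4$ and all large odd $n$, there is a pair with $\sigma=\|s\|=\sigma_0$ and $\underline h=\bar h=h$ for which dominance fails.*

*Proof.* 1) Let $p_2(1\mid a)=1/2$ and $p_1(1\mid a)=1/2-\sigma_0a_2$. In $g$, add $\bar h$ to agent 2's probability and $\underline h$ to agent 1's.

With probability tending to one as $T\to\infty$, agent 1 has revised by time $T$ and its last revision follows a revision of agent 2. Conditioning on the order of revisions gives
$$P_\pi(\alpha_1^T=1)-\hat P_\pi(\alpha_1^T=1)\longrightarrow\underline h-\sigma_0\bar h.$$
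This proves the first property.

From $(0,0)$, the process $Y$ is strictly more likely than $X$ to move to $(0,1)$. Any monotone coupling therefore has $X^2=(0,0)$ and $Y^2=(0,1)$ with positive probability. If it is stepwise, then given this event $X_1^3=1$ has probability $1/4$, while $Y_1^3=1$ has probability $(1/2-\sigma_0+\underline h)/2$. Monotonicity forces $\underline h\ge\sigma_0$.

2) Let agents $3,\dots,n$ choose 1 with probability $1/2$. Agent 2 chooses 1 with probability $3/4$ if a majority of those agents play 1, and with probability $1/4$ otherwise. Agent 1 is as before. In $g$, add $h$ to every probability of choosing 1.

Let $\Psi_n$ be the probability of a majority of successes in $n-2$ independent trials with success probability $1/2+h$. Conditioning again on the order of revisions, the difference above tends to
$$h-\sigma_0\bigl(h+\tfrac12(\Psi_n-\tfrac12)\bigr).$$
As $n\to\infty$ we have $\Psi_n\to1$, so this expression tends to $h-\sigma_0h-\sigma_0/4<0$. ∎

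The first example shows that the product form of the margin in (b) and (c) is optimal up to the constant. With $\underline h=\bar h<\sigma_0\le1/384$, it satisfies (c) although no stepwise monotone coupling exists. The second example, with $\sigma_0$ small, shows that the constant in (b) must depend on $n$ and that the hypothesis on $\|w\|$ cannot be deleted from (c).

## IV. Sample Applications

Both examples use binary log-linear learning on an undirected graph with neighbor sets $\mathcal N_i$ and maximum degree $d$.

### A. Cyber Threat Intelligence Sharing

In the model of [1], intelligence is exchanged only between firms that both share, so sharing decisions are complements. Suppose instead that a firm benefits from its neighbors' reports whether or not it contributes:
$$U_i^\alpha(a)=\nu_i\Bigl(a_i+\sum_{j\in\mathcal N_i}a_j\Bigr)+a_i\bigl(\xi_i(\alpha)-c_i\bigr).$$
Here $c_i$ is the cost of sharing. The value function $\nu_i$ has second differences in $[-\kappa,0]$, reflecting overlap between reports. The reward $\xi_i(\alpha)\in[\underline\xi,\bar\xi]$, with $\underline\xi>0$, may depend arbitrarily on past conduct. Let $\hat g$ be the game without rewards.

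**Proposition 2.** *If (1) holds with $\varepsilon=1/3$ and $d\kappa\le\tau\underline\xi/(61\bar\xi)$, then $g$ dominates $\hat g$, for any number of firms.*

*Proof.* We have $\|J^-\|\le\|J\|\le d\kappa\le\tau/61$, so Corollary 2 applies. ∎

If the $\nu_i$ are strictly concave and the graph has an edge, alignment fails for all sufficiently small rewards. The hypotheses of Proposition 2 are preserved when the rewards are scaled down.

### B. Epidemics

Let $n\ge2$, let action 1 be a precaution, and let $I(\alpha)\in[I_0,1]$ be the infected fraction, where $I_0>0$. Such a bound holds in the SIS model of [1] if the initial infection is positive and the lowest infection rate exceeds the curing rate. Consider
$$U_i^\alpha(a)=a_i\Bigl(\omega\sum_{j\in\mathcal N_i}a_j-\frac{\eta}{n-1}\sum_{j\ne i}a_j+\zeta I(\alpha)\Bigr)+(1-a_i)\sum_{j\in\mathcal N_i}(1-a_j),$$
with $\omega,\eta,\zeta\in(0,1]$. Agents coordinate with their neighbors, but feel less need for precautions when the population takes them. Let $\hat g$ be the same game with $\zeta=0$.

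**Proposition 3.** *Fix any $\tau>0$ and put $\varepsilon=(1+e^{(d+1)/\tau})^{-1}$. If $\eta\le\tau I_0\varepsilon^{n+3}/(2n)$, then $g$ dominates $\hat g$ for every $\zeta\in(0,1]$.*

*Proof.* Condition (1) holds, so (2) gives $\underline h\ge\varepsilon\zeta I_0/(2\tau)$ and $\bar h\le\zeta/(4\tau)$. For $x\le y$ we have $D_i(x)-D_i(y)\le\eta$, so $\sigma\le\eta/(4\tau)$. These bounds imply (b). ∎

The permitted $\eta$ is very small, but it does not depend on $\zeta$. On a graph that is not complete, alignment fails whenever $\zeta<\eta/(n-1)$.

## V. Proving the Monotone Coupling

### A. Overview

A monotone coupling gives $Z(X)\le Z(Y)$ for every increasing $Z$, and hence dominance. We construct one together with a hidden set $\Gamma$ of *flagged* agents, outside which $X$ and $Y$ agree.

When an agent's substitutes are flagged, we make that agent more likely to move up in $Y$. This preserves the order. If flags are unlikely given the history of $Y$, a small margin pays for the adjustment.

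The difficulty is that an upward move is then evidence of flags, and such evidence could accumulate along a long history. We weight downward moves so that they cancel it. When the profile does not change, the history does not reveal who revised, so every flag has a chance of having been removed.

### B. Notation Required for the Proofs

Write $x\le_\Gamma y$ if $x\le y$ and $x_j=y_j$ for all $j\notin\Gamma$. For a matrix $v$, put $v_i(\Gamma)=\sum_{j\in\Gamma}v_{ij}$. Changing one coordinate at a time shows that, for $x\le_\Gamma y$,
$$F_i(b\mid x)-F_i(b\mid y)\le s_i(\Gamma),\qquad|p_i(b\mid x)-p_i(b\mid y)|\le w_i(\Gamma).\tag{3}$$

A *belief* $\mu$ is a probability distribution on subsets of $N$. For a function $\beta$ on these subsets, $\mu(\beta)$ is its expectation, and
$$\beta^{+i}(\Gamma)=\beta(\Gamma\cup\{i\}),\qquad\beta^{-i}(\Gamma)=\beta(\Gamma\setminus\{i\}).$$
Let $\chi_B(\Gamma)=\mathbf 1(\Gamma\cap B\ne\emptyset)$ and $\chi_j=\chi_{\{j\}}$.

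Fix a history $\alpha$ with last profile $y$, and a belief $\mu$. An *admissible step* consists of probability vectors $r_i(\cdot\mid\Gamma)$ and numbers $0\le k_i(b\mid\Gamma)\le r_i(b\mid\Gamma)$ such that:

- **(C1)** $\mu(r_i(b\mid\cdot))=q_i(b\mid\alpha)$ for all $i,b$.
- **(C2)** $\sum_{b'\ge b}r_i(b'\mid\Gamma)\ge F_i(b\mid x)$ for all $i,b,\Gamma$ and $x\le_\Gamma y$.
- **(C3)** $k_i(b\mid\Gamma)\le p_i(b\mid x)$ for all $i,b,\Gamma$ and $x\le_\Gamma y$.

Here $r_i$ will be the choice law in $Y$ given the flags. The number $k_i(b\mid\Gamma)$ will be the probability that both processes choose $b$ and $i$ ends up unflagged. Define
$$M_{i,b}\beta=k_i(b\mid\cdot)\,\beta^{-i}+\bigl(r_i(b\mid\cdot)-k_i(b\mid\cdot)\bigr)\beta^{+i}.$$
For $y'=(b,y_{-i})\ne y$, put $M_{y'}=M_{i,b}$. For $y'=y$, put $M_y=\sum_iM_{i,y_i}$. By (C1), $\mu(M_{y'}1)=nP^\alpha(y')$. When this is positive, the *updated belief* $\mu'$ is defined by
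$$\mu'(\beta)=\frac{\mu(M_{y'}\beta)}{\mu(M_{y'}1)}.\tag{4}$$

**Definition 4 (invariant family).** Sets of beliefs $(\mathcal B_y)_{y\in A}$ form an *invariant family* if the following hold.

- Each $\mathcal B_y$ contains the point mass at $\emptyset$.
- For every history $\alpha$ ending at $y$ and every $\mu\in\mathcal B_y$, some admissible step gives $\mu'\in\mathcal B_{y'}$ for all $y'$ with $P^\alpha(y')>0$.

### C. The One-Step Couplings

We first construct $r_i$. Throughout this subsection $y$ is the last profile of $\alpha$, and $q_i(b)=q_i(b\mid\alpha)$.

**Lemma 1.** *Assume a floor $\varepsilon$ and $0\le\underline h\le\bar h\le\varepsilon/4$. Fix $\alpha,\mu,i$. Let $\ell^+,\ell^-$ be functions of $\Gamma$ with $0\le\ell^+\le\min\{\ell^-,\varepsilon/4\}$ such that*
$$F_i(b\mid x)-F_i(b\mid y)\le\varepsilon\ell^+(\Gamma)\quad\text{for all }b,\Gamma\text{ and }x\le_\Gamma y,\tag{5}$$
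$$2\mu(\ell^+)\le\underline h,\qquad\mu(\ell^-)\le\underline h.\tag{6}$$
*Put $z^+=\mu(e^{\ell^+})$ and $z^-=\mu(e^{-\ell^-})$. Define*
$$r_i(b\mid\Gamma)=\begin{cases}q_i(b)\,e^{\ell^+(\Gamma)}/z^+,&b>y_i,\\ q_i(b)\,e^{-\ell^-(\Gamma)}/z^-,&b<y_i,\end{cases}$$
*and let $r_i(y_i\mid\Gamma)=\rho_i(\Gamma)$ be one minus the sum of these numbers. Then $r_i(\cdot\mid\Gamma)$ is a probability vector, (C1) and (C2) hold, and*
$$r_i(b\mid\Gamma)\le\bigl(p_i(b\mid y)+\bar h\bigr)e^{\ell^+(\Gamma)}\quad(b\ne y_i),\tag{7}$$
$$p_i(y_i\mid y)-\bar h-2\ell^+\le\rho_i\le p_i(y_i\mid y)+\bar h+\ell^-.\tag{8}$$

*Proof.* Condition (C1) holds for $b\ne y_i$ by the normalization, and for $b=y_i$ by summation. We have $e^t\le1+2t$ on $[0,1]$ and $e^{-t}\ge1-t$, so (6) gives
$$1\le z^+\le1+\underline h,\qquad1-\underline h\le z^-\le1.$$
Fix $\Gamma$ and $x\le_\Gamma y$. Drop the index $i$ from the tails, and let $R(b)=\sum_{b'\ge b}r_i(b'\mid\Gamma)$.

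For $y_i<b\le m$ we have $R(b)=Q(b)e^{\ell^+}/z^+$. The lower margin gives $Q(b)\ge F(b\mid y)z^+$. Since $F(b\mid y)\ge\varepsilon$, (5) gives $F(b\mid x)\le F(b\mid y)e^{\ell^+}$. Together with $z^+\ge1$, these yield
$$F(b\mid x)\le R(b)\le F(b\mid y)+\bar h+2\ell^+.$$

For $1\le b\le y_i$ we have $1-R(b)=(1-Q(b))e^{-\ell^-}/z^-$. The lower margin gives $1-Q(b)\le(1-F(b\mid y))z^-$. Since $1-F(b\mid x)\ge\varepsilon$, (5) gives $1-F(b\mid y)\le(1-F(b\mid x))e^{\ell^-}$. Together with $z^-\le1$, these yield
$$F(b\mid x)\le R(b)\le F(b\mid y)+\bar h+\ell^-.$$

At $b=0$ and $b=m+1$ the tails $R$ and $F$ coincide. This proves (C2). Taking $x=y$ and using $\rho_i=R(y_i)-R(y_i+1)$ proves (8). In particular $\rho_i\ge\varepsilon/4>0$.

For $b>y_i$, (7) follows from $q_i(b)\le p_i(b\mid y)+\bar h$. For $b<y_i$, put $t=p_i(b\mid y)+\bar h$, which is at most 1. The margin at $b+1$ is at least $\underline h$, so $q_i(b)\le t-\underline h$. Therefore $r_i(b\mid\Gamma)\le(t-\underline h)/(1-\underline h)\le t$. ∎

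The next lemma treats arbitrary interactions.

**Lemma 2.** *Assume a floor $\varepsilon$ and put $C=16nm\varepsilon^{-n-2}$. If $0<\bar h<1/C$ and $\underline h\ge C\sigma\bar h$, then an invariant family exists.*

*Proof.* Since $\underline h\le\bar h$, we have $\sigma\le1/C$. Set
$$\lambda=\frac\sigma\varepsilon,\qquad\delta=\frac{4\bar h}{\varepsilon^{n+1}},\qquad\delta_y=\delta\exp\Bigl(\lambda\sum_iy_i\Bigr).$$
Then $nm\lambda\le\varepsilon^{n+1}/16$ and $\delta\le\delta_y\le2\delta\le1/4$. Define
$$\mathcal B_y=\{\mu:\ \mu(\chi_B)\le\delta_y(1-\varepsilon^{|B|})\text{ for all }B\subseteq N\}.$$
This set contains the point mass at $\emptyset$. Fix $\alpha$ and $\mu\in\mathcal B_y$.

*The step.* Apply Lemma 1 with $\ell^+=\lambda\chi_N$ and $\ell^-=2m\lambda\chi_N$. Condition (5) follows from the definition of $\sigma$. Condition (6) follows from $4m\lambda\delta\le C\sigma\bar h\le\underline h$. Put
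$$k_i(b\mid\Gamma)=\varepsilon\,r_i(b\mid\Gamma)\quad(\Gamma\ne\emptyset),\qquad k_i(b\mid\emptyset)=(1-\bar h/\varepsilon)\,r_i(b\mid\emptyset).$$
For $\Gamma\ne\emptyset$, (C3) follows from the floor. For $\Gamma=\emptyset$ we have $x=y$, and (7) and (8) give $r_i(b\mid\emptyset)\le p_i(b\mid y)(1+\bar h/\varepsilon)$. So (C3) holds there too.

Let $r^*_{i,b}$ be the common value of $r_i(b\mid\Gamma)$ for nonempty $\Gamma$. Fix a nonempty $B$ and put $\varphi=1-\varepsilon^{|B|}$. If $i\notin B$, then $M_{i,b}\chi_B=r^*_{i,b}\chi_B$. If $i\in B$, then
$$M_{i,b}\chi_B=r^*_{i,b}\bigl(\varepsilon\chi_{B\setminus\{i\}}+(1-\varepsilon)\chi_N\bigr)+\frac{\bar h}{\varepsilon}\,r_i(b\mid\emptyset)(1-\chi_N).$$
By (C1), the last term has expectation at most $q_i(b)\bar h/\varepsilon=q_i(b)\delta\varepsilon^n/4$. Moreover,
$$\varepsilon(1-\varepsilon^{|B|-1})+(1-\varepsilon)(1-\varepsilon^n)=\varphi-(1-\varepsilon)\varepsilon^n\le\varphi-\varepsilon^n/2.$$
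In both cases, therefore,
$$\mu(M_{i,b}\chi_B)\le r^*_{i,b}\,\delta_y\Bigl(\varphi-\mathbf 1_{i\in B}\frac{\varepsilon^n}2\Bigr)+\mathbf 1_{i\in B}\,q_i(b)\,\delta\,\frac{\varepsilon^n}4.\tag{9}$$
The expression in parentheses is nonnegative.

*The profile changes to $y'=(b,y_{-i})$.* If $b>y_i$, then $r^*_{i,b}\le q_i(b)e^\lambda$. If $b<y_i$, then $\mu(\chi_N)\le1/2$ gives
$$z^-\ge(1+e^{-2m\lambda})/2\ge e^{-m\lambda},$$
so $r^*_{i,b}\le q_i(b)e^{-m\lambda}$. Either way, $r^*_{i,b}\delta_y\le q_i(b)\delta_{y'}$. Since $\delta\le\delta_{y'}$, the right side of (9) is at most $q_i(b)\delta_{y'}\varphi$. Hence $\mu'\in\mathcal B_{y'}$.

*The profile is unchanged.* We have $r^*_{i,b}\ge q_i(b)$ for $b>y_i$ and $r^*_{i,b}\ge(1-2m\lambda)q_i(b)$ for $b<y_i$. Thus $r^*_{i,y_i}\le q_i(y_i)+2m\lambda$. Summing (9) over $i$ gives
$$\mu(M_y\chi_B)\le\delta_y\Bigl(\varphi\sum_iq_i(y_i)+2nm\lambda-\frac{\varepsilon^n}4\sum_{i\in B}q_i(y_i)\Bigr).$$
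Now $2nm\lambda\le\varepsilon^{n+1}/8$ and $q_i(y_i)\ge\varepsilon-\bar h\ge\varepsilon/2$, so the last two terms have nonpositive sum. Since $\mu(M_y1)=\sum_iq_i(y_i)$, we obtain $\mu'\in\mathcal B_y$. ∎

To remove the dependence on $n$, we bound the probability of each flag under a whole cone of reweightings of the belief. The cone is chosen to absorb the reweightings caused by later observations.

**Lemma 3.** *Assume a floor $\varepsilon$ and put $C=24m/\varepsilon^2$. If $\|s\|>0$, $\|w\|\le1/C$, $0<\bar h<1/C$, and $\underline h\ge C\|s\|\bar h$, then an invariant family exists.*

*Proof.* Define numbers $\theta,\delta$ and matrices $v,\gamma,u$ by
$$\theta=\frac{\|s\|}{2\|w\|},\qquad\delta=\frac{12\bar h}\varepsilon,\qquad v=\frac{s+w}\varepsilon,\qquad\gamma=\frac s\varepsilon+\theta v,\qquad u=w+m\gamma.$$
We have $0<\theta\le1/2$, and all the matrices have zero diagonal. The hypotheses and $\varepsilon\le1/2$ give
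$$\bar h\le\frac\varepsilon{48},\qquad\frac{\|s\|}{\varepsilon}\le\frac\varepsilon{24},\qquad\|v\|\le\frac1{24},\qquad m\|\gamma\|\le\frac{2m\|s\|}\varepsilon\le\frac{\theta\varepsilon}6,\qquad\|u\|\le\frac{5\varepsilon}{48}.\tag{10}$$
Put
$$K_j(y)=(1+\theta)\exp\Bigl(-\sum_i\gamma_{ij}y_i\Bigr).$$
The sum in the exponent is at most $\theta/12$, and $e^{\theta/12}\le1+\theta/10$. Consequently
$$1<K_j(y)\le1+\theta\le\frac32,\qquad1-\frac1{K_j(y)}\ge\frac{3\theta}5.\tag{11}$$

Let $\mathcal K_y$ be the convex cone of functions $\beta\ge0$ satisfying
$$\beta(\Gamma\cup\{j\})\le K_j(y)\,\beta(\Gamma)\quad\text{for all }\Gamma\text{ and }j\notin\Gamma.$$
It contains the constant 1 and is preserved by $\beta\mapsto\beta^{-i}$. Define
$$\mathcal B_y=\{\mu:\ \mu(\chi_j\beta)\le\delta\,\mu(\beta)\text{ for all }j\in N,\ \beta\in\mathcal K_y\}.$$
This set contains the point mass at $\emptyset$. Fix $\alpha$ and $\mu\in\mathcal B_y$.

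*The step.* For agent $i$, apply Lemma 1 with $\ell^+(\Gamma)=s_i(\Gamma)/\varepsilon$ and $\ell^-(\Gamma)=m\gamma_i(\Gamma)$. Condition (5) follows from (3). Taking $\beta=1$ gives $\mu(\chi_j)\le\delta$. So both left sides in (6) are at most $2m\|s\|\delta/\varepsilon=C\|s\|\bar h\le\underline h$.

Set
$$f_i(\Gamma)=\bar h/\varepsilon+v_i(\Gamma),\qquad\psi_i(\Gamma)=\bar h+u_i(\Gamma).$$
By (8) and (10), $f_i<1$ and
$$\rho_i-\psi_i\ge\varepsilon\Bigl(1-\frac2{48}-\frac4{48}-\frac5{48}\Bigr)>\frac{3\varepsilon}4.\tag{12}$$
Define
$$k_i(b\mid\Gamma)=\begin{cases}r_i(0\mid\Gamma),&b=0\ne y_i,\\(1-f_i(\Gamma))\,r_i(b\mid\Gamma),&b\notin\{0,y_i\},\\\rho_i(\Gamma)-\psi_i(\Gamma),&b=y_i,\ i\notin\Gamma,\\3\varepsilon/4,&b=y_i,\ i\in\Gamma.\end{cases}$$
Then $0\le k_i\le r_i$. We check (C3) for $x\le_\Gamma y$ in each case.

- The first case follows from (C2) at $b=1$.
- In the second, (7), (3), and the floor give $r_i(b\mid\Gamma)\le p_i(b\mid x)e^{f_i(\Gamma)}$, and $(1-f_i)e^{f_i}\le1$.
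- In the third, (8) and (3) give $\rho_i-\psi_i\le p_i(y_i\mid y)-w_i(\Gamma)\le p_i(y_i\mid x)$.
- The fourth follows from the floor.

The step is thus admissible. None of $r_i,f_i,\psi_i$ depends on whether $i\in\Gamma$. By (4), it remains to prove
$$\mu\bigl(M_{y'}(\chi_j\beta)\bigr)\le\delta\,\mu(M_{y'}\beta)\quad\text{for all }j\in N,\ \beta\in\mathcal K_{y'}.\tag{13}$$

*The profile changes to $y'=(b,y_{-i})$.* Write $r=r_i(b\mid\cdot)$ and $M=M_{i,b}$, and fix $\beta\in\mathcal K_{y'}$. For $j\notin\Gamma$ with $j\ne i$,
$$r(\Gamma\cup\{j\})\,K_j(y')=e^{E}\,r(\Gamma)\,K_j(y),\tag{14}$$
where
$$E=\begin{cases}s_{ij}/\varepsilon-(b-y_i)\gamma_{ij},&b>y_i,\\-(m-y_i+b)\gamma_{ij},&b<y_i.\end{cases}$$
Thus $E\le0$ always, and $E\le-\theta v_{ij}$ if $b\ge1$. It follows that $r\beta^{-i}$ and $r\beta^{+i}$ belong to $\mathcal K_y$. The cone inequality for $j=i$ holds because these functions do not depend on the flag of $i$.

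If $b=0$, then $M\beta=r\beta^{-i}\in\mathcal K_y$. Also $M(\chi_j\beta)=\chi_jM\beta$ for $j\ne i$, and $M(\chi_i\beta)=0$. So (13) holds.

If $b\ge1$, then $M\beta=r\bar\beta$, where $\bar\beta=(1-f_i)\beta^{-i}+f_i\beta^{+i}$. From $\beta^{+i}\le(1+\theta)\beta^{-i}$ we obtain
$$\beta^{+i}\le(1+\theta)\bar\beta,\qquad\beta^{+i}-\beta^{-i}\le\theta\bar\beta.$$
For the second inequality, note that $\bar\beta\ge\beta^{-i}$ whenever its left side is positive. Hence, for $j\notin\Gamma$ with $j\ne i$,
$$\bar\beta(\Gamma\cup\{j\})\le K_j(y')\bigl[\bar\beta+v_{ij}(\beta^{+i}-\beta^{-i})\bigr](\Gamma)\le K_j(y')\,e^{\theta v_{ij}}\,\bar\beta(\Gamma).$$
With (14), this shows that $M\beta\in\mathcal K_y$. Since $M(\chi_j\beta)=\chi_jM\beta$ for $j\ne i$, (13) follows for those $j$.

For $j=i$ we have $M(\chi_i\beta)=f_i\,r\beta^{+i}$, where $f_i=\bar h/\varepsilon+\sum_lv_{il}\chi_l$. Since $r\beta^{+i}\in\mathcal K_y$,
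$$\mu\bigl(M(\chi_i\beta)\bigr)\le\Bigl(\frac{\bar h}\varepsilon+\|v\|\delta\Bigr)\mu(r\beta^{+i})\le\frac\delta8\cdot\frac32\,\mu(M\beta).$$
This completes the proof of (13) when the profile changes.

*The profile is unchanged.* Fix $\beta\in\mathcal K_y$ and write $K_j=K_j(y)$. Put
$$e_1=\frac{11\varepsilon}{24},\qquad e_2=\frac{7\varepsilon}{24},\qquad t_i=\rho_i-\psi_i-\frac{3\varepsilon}4.$$
By (12), $t_i\ge0$. Whether or not $i$ is flagged,
$$M_{i,y_i}\beta=L_i\beta+e_2\beta^{-i},\qquad\text{where}\quad L_i\beta=t_i\beta+\psi_i\beta^{+i}+e_1\beta^{-i}.$$

We first show that $\sum_iL_i\beta\in\mathcal K_y$. Let $j\notin\Gamma$ and $\Gamma'=\Gamma\cup\{j\}$, and consider $i\ne j$. Passing from $\Gamma$ to $\Gamma'$ increases $\psi_i$ by $u_{ij}$. It increases $\rho_i$ by at most $m\gamma_{ij}$, because upward probabilities do not decrease and downward probabilities are multiplied by $e^{-m\gamma_{ij}}$. Applying the cone inequality to the three terms of $L_i\beta(\Gamma')$ gives
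$$\begin{aligned}L_i\beta(\Gamma')&\le K_j\bigl[L_i\beta+m\gamma_{ij}\beta+u_{ij}(\beta^{+i}-\beta)\bigr](\Gamma)\\&\le K_j\bigl[L_i\beta+(m\gamma_{ij}+\theta u_{ij})\beta\bigr](\Gamma).\end{aligned}$$
For $i=j$ the coefficients do not change, and
$$L_j\beta(\Gamma')=(t_j+\psi_j)\beta(\Gamma')+e_1\beta(\Gamma)\le K_j\bigl[L_j\beta-(1-K_j^{-1})e_1\beta\bigr](\Gamma).$$
By (10) and (11),
$$\sum_i(m\gamma_{ij}+\theta u_{ij})\le\frac{13}{48}\theta\varepsilon\le\frac{11}{40}\theta\varepsilon\le(1-K_j^{-1})e_1.$$
Summing over $i$ shows that $\sum_iL_i\beta\in\mathcal K_y$. Consequently, for every $j$,
$$M_y\beta-e_2\beta^{-j}=\sum_iL_i\beta+e_2\sum_{i\ne j}\beta^{-i}\in\mathcal K_y.$$

For $i\ne j$, the operator $M_{i,y_i}$ commutes with multiplication by $\chi_j$. For $i=j$,
$$M_{j,y_j}(\chi_j\beta)=t_j\chi_j\beta+\psi_j\beta^{+j}\le\chi_jL_j\beta+\tfrac32\psi_j\beta^{-j}.$$
Therefore
$$M_y(\chi_j\beta)\le\chi_j\,(M_y\beta-e_2\beta^{-j})+\tfrac32\psi_j\beta^{-j}.$$
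Both $M_y\beta-e_2\beta^{-j}$ and $\beta^{-j}$ lie in $\mathcal K_y$, and $\psi_j=\bar h+\sum_lu_{jl}\chi_l$. Since $\mu\in\mathcal B_y$,
$$\mu\bigl(M_y(\chi_j\beta)\bigr)\le\delta\mu(M_y\beta)+\Bigl[\tfrac32(\bar h+\|u\|\delta)-e_2\delta\Bigr]\mu(\beta^{-j}).$$
The bracket is at most $(9/32-7/24)\varepsilon\delta$, which is negative. This proves (13). ∎

### D. A Monotone Coupling over Histories

**Theorem 2.** *If an invariant family exists, then $\hat P_\pi$ and $P_\pi$ have a monotone coupling for every $\pi$.*

*Proof.* For histories of length one, let $\mu_\alpha$ be the point mass at $\emptyset$. Recursively, choose an admissible step for $(\alpha,\mu_\alpha)$ as in Definition 4, and define $\mu_{(\alpha,y')}$ by (4) whenever $P^\alpha(y')>0$. Invariance allows the recursion to continue indefinitely.

We construct $(X^t,Y^t,\Gamma^t)$ with $X^t\le_{\Gamma^t}Y^t$. Start with $X^1=Y^1\sim\pi$ and $\Gamma^1=\emptyset$. Suppose that the history of $Y$ is $\alpha$, that $X^t=x$, and that $\Gamma^t=\Gamma$. Choose $i$ uniformly and use the step assigned to $\alpha$ as follows.

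- For each $b$, with probability $k_i(b\mid\Gamma)$, give agent $i$ action $b$ in both processes and leave $i$ unflagged.
- With the remaining probability, flag $i$. The measures $p_i(\cdot\mid x)-k_i(\cdot\mid\Gamma)$ and $r_i(\cdot\mid\Gamma)-k_i(\cdot\mid\Gamma)$ are nonnegative and have equal mass. By (C2), their tails are ordered. Draw $X_i^{t+1}$ and $Y_i^{t+1}$ from their normalizations using a common quantile, so that $X_i^{t+1}\le Y_i^{t+1}$.

All other actions and flags are unchanged, so $X^{t+1}\le_{\Gamma^{t+1}}Y^{t+1}$.

Given the entire past and the reviser $i$, the new action in $X$ has law $p_i(\cdot\mid x)$. Hence $X\sim\hat P_\pi$.

Given the entire past, the law of $(Y^{t+1},\Gamma^{t+1})$ depends only on $(\alpha,\Gamma)$. Suppose inductively that $\Gamma^t$ has conditional law $\mu_\alpha$ given $(Y^1,\dots,Y^t)=\alpha$. Then
$$\mathbb E\bigl[\mathbf 1(Y^{t+1}=y')\,\beta(\Gamma^{t+1})\bigm|(Y^1,\dots,Y^t)=\alpha\bigr]=\tfrac1n\,\mu_\alpha(M_{y'}\beta).$$
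Taking $\beta=1$ shows that $Y$ moves to $y'$ with conditional probability $P^\alpha(y')$. Dividing by this probability shows that the next conditional law of the flags is (4). This completes the induction, and $Y\sim P_\pi$. ∎

### E. Proof of Theorem 1

By Theorem 2, it suffices to find an invariant family.

Under (a), take $r_i=q_i$ and $k_i=0$, and let each $\mathcal B_y$ contain all beliefs. Conditions (C1) and (C3) are immediate, and (C2) follows from alignment.

Under (b) or (c), let $C$ be the constant of Lemma 2 or Lemma 3, respectively. If $\bar h=0$, all margins vanish and the two path laws coincide. If $\|s\|=0$ or $C\bar h\ge1$, then $\underline h\ge\sigma$, so (a) applies. In every remaining case Lemma 2 or Lemma 3 supplies an invariant family. ∎

## VI. Conclusion

Path dominance over a static game does not require alignment. When the reference choice probabilities have a floor and substitution is weak enough, a margin proportional to the product of the substitution and the largest environmental effect suffices. Under weak interactions the constant does not depend on the population size.

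We have not determined the best constants. In particular, Proposition 1 shows that the constant in (b) must grow with $n$, but not that it must grow exponentially. Both new conditions also deteriorate as the floor tends to zero, so we claim no new stochastic stability result as $\tau\to0$. A comparison theorem that tolerates a fixed amount of payoff substitution in that limit would be a natural next step.
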